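\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Approximating orthogonal rank within $n^{1/2-\eps}$\\ is NP-hard under randomized reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest experiments are those in which every recorded outcome is certain. The smallest dimension of a quantum model for such an experiment is the orthogonal rank of a graph, and Stark used data of this kind to show that learning optimal quantum models is \emph{NP}-hard. Does the task become easy if we accept a model that is much too large, or one that fits only roughly? We show that, for every $\eps>0$, the orthogonal rank of an $n$-vertex graph cannot be approximated within $n^{1/2-\eps}$ in polynomial time unless $\mathit{NP}=\mathit{ZPP}$. Earlier \emph{NP}-hardness results gave constant factors. The gap also survives noise. Under the same assumption, no efficient algorithm distinguishes deterministic two-outcome data on $X$ states that have an exact classical model of dimension $X^{\eps}$ from such data on which every quantum model of dimension at most $X^{1/2-\eps}$ has mean error above $1/2-\eps$. A fair coin achieves error $1/2$, so this error threshold is optimal.
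\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a laboratory that can prepare $X$ states and perform $Y$ measurements with $Z$ outcomes each. For the triples $(x,y,z)$ in some set $\Omega$, we know the probability $p_{xyz}$ that measurement $y$ gives outcome $z$ on state $x$. A quantum model explains these numbers by density matrices $\rho_x$ and measurement operators $E_{yz}$. Dimension $X$ always suffices, because the system can simply store $x$. A useful model must be smaller, which leads to the problem
\begin{equation}\label{eq:mindim}
\begin{split}
\text{minimize}\ & \ d\\
\text{such that}\ & \text{ some $d$-dimensional model has } \tr(\rho_xE_{yz})=p_{xyz}\text{ for all }(x,y,z)\in\Omega .
\end{split}
\end{equation}
Stark~\cite{stark} named this problem \emph{MinDim} and proved that it is \emph{NP}-hard. His proof separates dimension $3$ from dimension $4$ for exact fits. He asked whether hardness persists when the probabilities need only be approximated.

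The data in that proof are \emph{deterministic}: every recorded probability is $0$ or $1$. For such data, \eqref{eq:mindim} is a problem about graphs. Join two states by an edge if some measurement is recorded to give different outcomes on them. States joined by an edge must be orthogonal, and nothing else is required. The optimal dimension is therefore the \emph{orthogonal rank} $\xi(G)$ of this graph~\cite{dewolf,prakash}, also called its orthogonality dimension. This is the least $d$ for which the vertices can be assigned unit vectors in $\CC^d$ so that adjacent vertices receive orthogonal vectors. Such assignments go back to Lov\'asz~\cite{lovasz}. In the language of~\cite{stark}, $\xi(G)$ is the least rank of a Gram matrix that fits $G$.

A coloring is an assignment of standard basis vectors, so $\xi(G)$ is at most the chromatic number $\chi(G)$. The chromatic number of an $n$-vertex graph is hard to approximate within $n^{1-\eps}$~\cite{feigekilian,zuckerman}. This does not carry over to $\xi(G)$, which can be exponentially smaller than $\chi(G)$~\cite{bcw}. Our main result is a polynomial gap for the orthogonal rank itself.

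\begin{theorem}\label{thm:rank}
For every $\eps\in(0,1/2)$ there is a randomized polynomial-time algorithm that maps a 3SAT formula to a graph $G$, on $n$ vertices say, with the following properties.
\begin{itemize}
\item If the formula is satisfiable, then $\xi(G)\le\chi(G)\le n^{\eps}$ always.
\item If it is unsatisfiable, then $\xi(G)>n^{1/2-\eps}$ with probability at least $1/2$.
\end{itemize}
Moreover, unless $\mathit{NP}=\mathit{ZPP}$, no polynomial-time algorithm approximates $\xi$ within a factor $n^{1/2-\eps}$.
\end{theorem}

Here \emph{ZPP} is the class of problems solvable without error in expected polynomial time. The theorem applies to every graph parameter between $\xi$ and $\chi$. In particular it covers the orthogonal rank over the reals.

We next turn to approximate fits. The \emph{mean error} of a model is
\begin{equation}\label{eq:err}
\err=\frac1{|\Omega|}\sum_{(x,y,z)\in\Omega}\bigl|\,p_{xyz}-\tr(\rho_xE_{yz})\bigr| .
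\end{equation}
On deterministic two-outcome data, the one-dimensional model that tosses a fair coin has mean error $1/2$. It is hard to do noticeably better, even with a large excess of dimension.

\begin{theorem}\label{thm:noise}
For every $\eps\in(0,1/2)$ there is a randomized polynomial-time algorithm that maps a 3SAT formula to deterministic data for $X$ states and $Y\le X^{\eps}$ two-outcome measurements, with the following properties.
\begin{itemize}
\item If the formula is satisfiable, then the data always have an exact classical model of dimension at most $X^{\eps}$.
\item If it is unsatisfiable, then with probability at least $1/2$ every quantum model of dimension at most $X^{1/2-\eps}$ has mean error greater than $1/2-\eps$.
\end{itemize}
Hence no polynomial-time algorithm distinguishes these two kinds of data unless $\mathit{NP}=\mathit{ZPP}$.
\end{theorem}

Under this assumption, Theorem~\ref{thm:noise} answers Stark's question for every constant error below $1/2$. The data table has at most $2X^{1+\eps}$ entries, blanks included, so the gap is nearly the square root of the size of the whole table. It also follows that the one-way quantum communication complexity of a partial Boolean function has no constant-factor approximation unless $\mathit{NP}=\mathit{ZPP}$ (Corollary~\ref{cor:comm}).

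The complexity of orthogonal rank has been studied since Peeters~\cite{peeters}, whose gadget shows that deciding $\xi(G)\le3$ is \emph{NP}-hard. Over the reals, Golovnev and Haviv~\cite{golovnev} proved \emph{NP}-hardness for approximation factors below $3/2$. The closest earlier result is that of Chawin and Haviv~\cite{chawin23}. For every large constant $d$, they showed that orthogonal rank at most $d$ is \emph{NP}-hard to distinguish from orthogonal rank at least $2^{(1-o(1))d/2}$. This rules out all constant factors. Versions with additive error appear in~\cite{hardt,chawin25}. The recent hardness of coloring $3$-colorable graphs with any constant number of colors~\cite{openai} gives a gap of $3$ versus any constant. The arguments behind these large constant gaps convert vectors in dimension $d$ into a coloring with at least exponentially many colors in $d$. They therefore cannot certify a dimension beyond $O(\log n)$. We know of no earlier hardness result for orthogonal rank with a polynomial factor.

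Our construction uses standard parts from the theory of probabilistically checkable proofs. These are the folded long code~\cite{bgs}, the bipartite test of Samorodnitsky and Trevisan~\cite{st}, conflict graphs~\cite{fglss} and randomized graph products~\cite{berman}. Khot~\cite{khot} applied tests of this type to coloring, and noise of bounded weight was used to obtain perfect completeness in~\cite{tamaki}. The proof of Lemma~\ref{lem:classical} follows H{\aa}stad and Wigderson~\cite{hw}, with the decoding of H{\aa}stad~\cite{hastad}. The new step is Lemma~\ref{lem:quantum}, which proves soundness against quantum models of polynomial dimension without extracting a coloring. It draws on the bound for quantum random access codes~\cite{nayak}, on the expansion of a quantum protocol into product functions~\cite{kremer}, and on the idea that parallel repetition can outweigh a bounded amount of quantum communication (see, e.g.,~\cite{jainkundu}).

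Sections~\ref{sec:notation} and~\ref{sec:problems} fix the notation and the problems. Section~\ref{sec:sketch} outlines the reductions. Theorem~\ref{thm:rank} is proved in section~\ref{sec:proof1}, and Theorem~\ref{thm:noise} is derived from the same lemmas in section~\ref{sec:proof2}. Section~\ref{sec:conclusions} lists what remains open.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_2$, and $\lmax$ is the largest eigenvalue of a Hermitian matrix. An \emph{observable} is a Hermitian matrix of operator norm at most $1$. The imaginary unit is $\ii$.

A $d$-dimensional quantum model consists of positive semidefinite $d\times d$ matrices $\rho_x$ and $E_{yz}$ with $\tr(\rho_x)=1$ and $\sum_zE_{yz}=I$. It is \emph{classical} if all these matrices are diagonal, and \emph{exact} if its mean error is zero.

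Sign vectors in $\{\pm1\}^J$ are multiplied entrywise. For $B\subseteq J$ we put $h^B=\prod_{a\in B}h(a)$. A function $\varphi:\{\pm1\}^J\to\CC$ has the Fourier expansion $\varphi(h)=\sum_B\hat\varphi(B)h^B$, where $\hat\varphi(B)=\EE_h[\varphi(h)h^B]$. If $|\varphi|\le1$, then $\sum_B|\hat\varphi(B)|^2\le1$ by Parseval's identity.

\section{Problem formulation}\label{sec:problems}

We use the following three promise problems.

\begin{itemize}
\item \emph{LabelCover-$\delta$}. \emph{Instance}: a game $\Psi$, given by a bipartite graph with sides $U$ and $V$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for every edge $e$. In the game $\Psi^m$, a referee draws $m$ independent uniform edges $e_\tau=(u_\tau,v_\tau)$. One player sees all $u_\tau$ and returns labels $a_\tau\in\Sigma$. The other sees all $v_\tau$ and returns labels $b_\tau\in\Gamma$. They win if $\pi_{e_\tau}(a_\tau)=b_\tau$ for all $\tau$. The best winning probability of classical players, randomized or not, is $\val(\Psi^m)$. \emph{Yes}: $\val(\Psi)=1$. \emph{No}: $\val(\Psi^m)\le\delta^m$ for all $m\ge1$.

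\item \emph{GapRank-$\eps$}. \emph{Instance}: a graph $G$ on $n$ vertices. \emph{Yes}: $\chi(G)\le n^\eps$. \emph{No}: $\xi(G)>n^{1/2-\eps}$.

\item \emph{GapFit-$\eps$}. \emph{Instance}: a set of observed pairs $(x,y)\in[X]\times[Y]$, each with one of two possible outcomes recorded. The set $\Omega$ contains both triples $(x,y,z)$ of every observed pair, and $p_{xyz}$ is $1$ for the recorded outcome and $0$ for the other. \emph{Yes}: there is an exact classical model of dimension at most $X^\eps$. \emph{No}: every quantum model of dimension at most $X^{1/2-\eps}$ has $\err>1/2-\eps$.
\end{itemize}

\section{Proof sketch}\label{sec:sketch}

The two theorems share all but the last step of their reductions:
\[
\text{\emph{3SAT}}\ \xrightarrow{\ \mathcal A_1\ }\ \text{\emph{LabelCover-}}\delta\ \xrightarrow{\ \mathcal A_2\ }\ \text{list of words}\quad
\begin{cases}
\ \xrightarrow{\ \mathcal A_3\ }\ \text{\emph{GapRank-}}\eps,\\[2pt]
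\ \xrightarrow{\ \mathcal A_3'\ }\ \text{\emph{GapFit-}}\eps .
\end{cases}
\]
The reduction $\mathcal A_1$ is standard. The reduction $\mathcal A_2$ samples $X$ \emph{words}. A word consists of $t$ independent blocks, and a block is a $k\times k$ array of literals, that is, of variables with signs. Here $k$ is a large constant and $t$ is logarithmic in the size of the formula. A word describes a state. A measurement names a position and a variable, and asks for the sign of that variable at that position. The reduction $\mathcal A_3'$ outputs the resulting table, and $\mathcal A_3$ outputs the graph that joins words with conflicting signs.

If the formula is satisfiable, then under a suitable assignment to the variables each block evaluates to one of only $2^{O(k\log k)}$ patterns. This gives a classical model of dimension $2^{O(tk\log k)}$.

If the formula is unsatisfiable, we want to show that the $k^2t$ signs of a word are about as expensive to store as independent random bits. For a $D$-dimensional model, we bound the quality of the best state for a word by the squared norm of a matrix product. We then expand this quantity in the signs of the word. The terms of low degree are few, and each obeys the bound for random signs. Each term of high degree is a sum of classical correlations, one for every choice of matrix indices, and each correlation yields a strategy for a repetition of $\Psi$.

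The order of the product matters. We put all $t$ literals that occupy the same cell of their blocks into one factor, so there are only $k^2$ factors. The number of classical correlations is then $D^{2k^2}$. For the dimensions in question this is $C^t$, with $C$ independent of $\delta$. A small enough constant $\delta$ makes each correlation far smaller than $C^{-t}$.

This shows that fixed measurements fail on almost every word. The measurements are described by only $YD^2$ real parameters. Hence $O(YD^2)$ random words defeat all of them at once, which gives the exponent $1/2$.

\section{Proof of Theorem~\ref{thm:rank}}\label{sec:proof1}

We rely on two published results. The first combines the PCP theorem with parallel repetition. Its derivation is recalled in appendix~\ref{app:lc}.

\begin{theorem}[Reduction $\mathcal A_1$; see~\cite{as,almss,raz}]\label{thm:lc}
For every $\delta>0$ there is a deterministic polynomial-time reduction from 3SAT to LabelCover-$\delta$ in which the label sets $\Sigma$ and $\Gamma$ depend only on $\delta$.
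\end{theorem}

The second is the multivariate Golden--Thompson inequality, stated for the Frobenius norm.

\begin{theorem}[Sutter, Berta and Tomamichel~\cite{sbt}]\label{thm:sbt}
Let $\gamma$ be the probability density $\gamma(\theta)=\frac\pi2(\cosh(\pi\theta)+1)^{-1}$ on $\mathbb R$. For all Hermitian matrices $K_1,\dots,K_m$ of the same size,
\[
\log\Bigl\|\exp\Bigl(\sum_{c=1}^mK_c\Bigr)\Bigr\|_2\le\int\gamma(\theta)\,\log\Bigl\|\prod_{c=1}^m\exp\bigl((1+\ii\theta)K_c\bigr)\Bigr\|_2\,d\theta .
\]
\end{theorem}

\subsection{The construction}\label{sec:construction}

Fix $\eps\in(0,1/2)$, and put $\beta=\eps/3$ and $r=\lceil1/\eps\rceil$. Choose an integer $k\ge2$ so large that $\kappa:=(4k+4)^k$ satisfies
\begin{equation}\label{eq:k}
\kappa^r\cdot ek^2\cdot e^{-\beta^2k^2/2}\le\tfrac12 .
\end{equation}
This is possible because $\ln\kappa=O(k\ln k)$. Then choose $\delta\in(0,1/k)$ so small that
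\begin{equation}\label{eq:delta}
\bigl(2e\kappa^{2r}\bigr)^{k^2}(k\delta)^{1/(2k^2)}\le\tfrac12 .
\end{equation}
All these constants depend only on $\eps$. Let $\Psi$ be the instance of \emph{LabelCover-$\delta$} produced by $\mathcal A_1$.

\begin{definition}\label{def:block}
A \emph{literal} is an element $\ell=(u,h)$ of $\Lambda=U\times\{\pm1\}^\Sigma$. Its negation is $-\ell=(u,-h)$. A \emph{random block} is the $k\times k$ array of literals generated by the following choices, each made with fresh randomness.
\begin{enumerate}
\item Draw $v\in V$ with probability proportional to its degree. For every $j\in[k]$ draw a uniform edge $e_j=(u_j,v)$ at $v$.
\item Draw uniform $f_1,\dots,f_k\in\{\pm1\}^\Gamma$ and uniform $g_1,\dots,g_k\in\{\pm1\}^\Sigma$.
\item For every $j\in[k]$, split $\Sigma$ into sets $R_{1j},\dots,R_{kj}$ by placing each label independently in a uniformly chosen set.
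\item For all $i,j\in[k]$, let $\nu_{ij}\in\{\pm1\}^\Sigma$ be uniform on $R_{ij}$ and equal to $1$ elsewhere.
\end{enumerate}
The literal in \emph{cell} $(i,j)$ is $(u_j,h_{ij})$, where
\[
h_{ij}=(f_i\circ\pi_{e_j})\,g_j\,\nu_{ij}.
\]
\end{definition}

A \emph{random word} $w$ consists of $t$ independent random blocks. Its \emph{positions} are the pairs $q=(\tau,c)$ of a block $\tau\in[t]$ and a cell $c\in[k]^2$. We write $w_q$ for the literal at position $q$, and $w_c\in\Lambda^t$ for the tuple of all literals in cell $c$. Set
\[
L=k^2t,\qquad Y=L|\Lambda|/2 .
\]
Thus $L$ counts the positions, and $Y$ counts the pairs $(q,\{\ell,-\ell\})$. We take $t$ to be the least positive integer with
\begin{equation}\label{eq:t}
2^{1-t}\le\beta\qquad\text{and}\qquad\kappa^t\ge\bigl\lceil4\beta^{-2}\ln(3/\beta)\bigr\rceil\,Y .
\end{equation}
Finally, put
\[
d=\kappa^t,\qquad D=d^{\,r},\qquad X=dD^2=d^{\,2r+1}.
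\]
Since $|\Lambda|=O(|U|)$, we have $t=O(1+\log|U|)$. Hence $X$ is polynomial in the size of the formula. Moreover,
\begin{equation}\label{eq:sizes}
Y\le d\le X^{\eps/2},\qquad D=\sqrt{X/d}\ge X^{1/2-\eps/4}.
\end{equation}
The reduction $\mathcal A_2$ outputs $X$ independent random words $w^{(1)},\dots,w^{(X)}$.

\subsection{Analysis of the reductions}

\begin{lemma}[Reduction $\mathcal A_2$, \emph{yes}-instances]\label{lem:yes}
Suppose $\val(\Psi)=1$. Then there is a map $\sigma:\Lambda\to\{\pm1\}$ with $\sigma(-\ell)=-\sigma(\ell)$ such that the pattern $\sigma(w):=(\sigma(w_q))_q$ takes at most $d$ values as $w$ ranges over all words that can be drawn.
\end{lemma}

\begin{proof}
Let $a:U\to\Sigma$ and $b:V\to\Gamma$ satisfy $\pi_e(a(u))=b(v)$ on every edge $e=(u,v)$. Put $\sigma(u,h)=h(a(u))$. Cell $(i,j)$ of a block then evaluates to
\[
f_i\bigl(b(v)\bigr)\;g_j\bigl(a(u_j)\bigr)\;\nu_{ij}\bigl(a(u_j)\bigr).
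\]
The first factor depends only on $i$ and the second only on $j$. For each $j$, the label $a(u_j)$ lies in exactly one set $R_{ij}$, so the third factor equals $-1$ for at most one $i$. A block therefore has at most $2^k\,2^k(k+1)^k=\kappa$ possible patterns, and a word has at most $\kappa^t$.
\end{proof}

We now turn to \emph{no}-instances. We begin with products of scalar functions, each of which sees one cell. A function on $\Lambda^t$ is \emph{odd in coordinate $\tau$} if negating its $\tau$th argument negates its value.

\begin{lemma}\label{lem:classical}
Let $\Psi$ be a no-instance. For every cell $c$ let $\varphi_c:\Lambda^t\to\CC$ satisfy $|\varphi_c|\le1$. Suppose that one of these functions is odd in each of $m\ge1$ coordinates. Then, for a random word $w$,
\[
\Bigl|\,\EE_w\prod_c\varphi_c(w_c)\Bigr|\le(k\delta)^{m/2}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound for every fixed value of the other $t-m$ blocks, so we may assume $t=m$. By symmetry, we may assume that the odd function belongs to cell $(1,1)$.

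Write $\mathbf v,\mathbf u,\boldsymbol\pi,\mathbf f,\mathbf g,\mathbf R,\boldsymbol\nu$ for the $m$-tuples formed by $v,u_1,\pi_{e_1},f_1,g_1,R_{11},\nu_{11}$ in the $m$ blocks. Let $\omega$ collect, from all blocks, the functions $f_2,\dots,f_k$ and the choices $e_j,g_j,R_{ij},\nu_{ij}$ with $j\ge2$. The product splits into three factors of modulus at most $1$.
\begin{itemize}
\item Cell $(1,1)$ contributes $\varphi_{\mathbf u}\bigl((\mathbf f\circ\boldsymbol\pi)\,\mathbf g\,\boldsymbol\nu\bigr)$, where $\varphi_{\mathbf u}$ is $\varphi_{(1,1)}$ with its $U$-arguments fixed to $\mathbf u$.
\item The cells $(i,j)$ with $j\ge2$ contribute $P_\omega(\mathbf f)$, where the function $P_\omega$ is determined by $\omega$.
\item The cells $(i,1)$ with $i\ge2$ contribute $Q(\mathbf g)$, where the function $Q$ is determined by choices other than $\mathbf f,\mathbf g,\boldsymbol\nu$.
\end{itemize}

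The Fourier coefficients of $\varphi_{\mathbf u}$ are indexed by tuples $B=(B_1,\dots,B_m)$ of subsets of $\Sigma$. By oddness, $\hat\varphi_{\mathbf u}(B)=0$ unless every $|B_\tau|$ is odd. All sums below run over such $B$. Let $\boldsymbol\pi[B]$ be the tuple whose $\tau$th entry is the set of labels in $\Gamma$ with an odd number of preimages in $B_\tau$ under $\boldsymbol\pi_\tau$. Then $(\mathbf f\circ\boldsymbol\pi)^B=\mathbf f^{\boldsymbol\pi[B]}$. Every entry of $\boldsymbol\pi[B]$ has odd size and so is nonempty.

Fix all choices except $\mathbf f,\mathbf g,\boldsymbol\nu$. The mean of $\boldsymbol\nu^B$ is $1$ if $B_\tau\cap\mathbf R_\tau=\emptyset$ for all $\tau$, in which case we say that $B$ avoids $\mathbf R$. Otherwise it is $0$. The conditional mean of the product is therefore
\[
\sum_{B\text{ avoids }\mathbf R}\hat\varphi_{\mathbf u}(B)\,\hat P_\omega(\boldsymbol\pi[B])\,\hat Q(B).
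\]
By Cauchy--Schwarz and $\sum_B|\hat Q(B)|^2\le1$, its squared modulus is at most
\[
\sum_{B\text{ avoids }\mathbf R}|\hat\varphi_{\mathbf u}(B)|^2\,|\hat P_\omega(\boldsymbol\pi[B])|^2 .
\]
The tuple $\mathbf R$ is independent of $(\mathbf u,\boldsymbol\pi,\omega)$, and $B$ avoids it with probability
\[
\prod_\tau(1-1/k)^{|B_\tau|}\le\prod_\tau e^{-|B_\tau|/k}\le\prod_\tau\frac k{|B_\tau|}.
\]
Averaging over the fixed choices and using Jensen's inequality gives
\begin{equation}\label{eq:decode}
\Bigl|\,\EE_w\prod_c\varphi_c(w_c)\Bigr|^2\le k^m\;\EE\sum_B|\hat\varphi_{\mathbf u}(B)|^2\,|\hat P_\omega(\boldsymbol\pi[B])|^2\prod_\tau\frac1{|B_\tau|}.
\end{equation}

The edges $e_1$ of the $m$ blocks are independent and uniform, so they are distributed as the referee's edges in $\Psi^m$. Given $\mathbf v$, they are independent of $\omega$. Consider the following strategy.
\begin{itemize}
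\item On question $\mathbf u$, the first player draws $B$ with probability $|\hat\varphi_{\mathbf u}(B)|^2$ and returns independent uniform elements $a_\tau\in B_\tau$.
\item On question $\mathbf v$, the second player draws $\omega$ from its distribution given $\mathbf v$, draws $C$ with probability $|\hat P_\omega(C)|^2$, and returns some $b_\tau\in C_\tau$ for each $\tau$.
\end{itemize}
With any leftover probability, or if a set is empty, a player answers arbitrarily. If $C=\boldsymbol\pi[B]$, then every $b_\tau$ has a preimage in $B_\tau$, and the players win with probability at least $\prod_\tau|B_\tau|^{-1}$. Hence the expectation on the right of~\eqref{eq:decode} is at most $\val(\Psi^m)\le\delta^m$.
\end{proof}

\begin{definition}
A \emph{readout} $A$ of dimension $D$ assigns to every position $q$ and every literal $\ell$ an observable $A_q(\ell)$ on $\CC^D$, such that $A_q(-\ell)=-A_q(\ell)$. For any array $w$ of literals indexed by the positions, we put
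\[
H_A(w)=\sum_qA_q(w_q).
\]
\end{definition}

The observables of a readout need not commute. A readout is determined by $Y$ observables, and $\|H_A(w)\|\le L$.

\begin{lemma}\label{lem:quantum}
Let $\Psi$ be a no-instance and let $A$ be a readout of dimension $D$. Then a random word $w$ satisfies $\lmax(H_A(w))\ge\beta L$ with probability at most $2^{1-t}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a product with $k^2$ factors.} For a cell $c$ and $\theta\in\mathbb R$ define
\[
H_c(w_c)=\sum_{\tau=1}^tA_{(\tau,c)}\bigl(w_{(\tau,c)}\bigr),\qquad
M_c(w_c)=\exp\Bigl(\tfrac{(1+\ii\theta)\beta}2H_c(w_c)\Bigr).
\]
Then $M_cM_c^*=\exp(\beta H_c)$ and $\|M_c\|^2\le e^{\beta t}$. Number the cells $1,\dots,k^2$ and let
\[
F^\theta(w)=\bigl\|M_1(w_1)\cdots M_{k^2}(w_{k^2})\bigr\|_2^2 .
\]
Apply Theorem~\ref{thm:sbt} with $K_c=\beta H_c/2$, and then Jensen's inequality. This gives
\begin{equation}\label{eq:gt}
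e^{\beta\lmax(H_A(w))}\le\tr\,e^{\beta H_A(w)}\le\int\gamma(\theta)F^\theta(w)\,d\theta .
\end{equation}
We now fix $\theta$, write $F=F^\theta$, and bound $\EE_wF(w)$.

\emph{Step 2: random signs.} Let $s\in\{\pm1\}^L$ be uniform, and let $sw$ be the array with literals $s_qw_q$. For any observables $O_1,\dots,O_t$ and independent uniform signs $s_1,\dots,s_t$,
\[
\EE_s\exp\Bigl(\beta\sum_\tau s_\tau O_\tau\Bigr)=\sum_{l\ge0}\frac{\beta^l}{l!}\sum_{\tau_1,\dots,\tau_l}\EE[s_{\tau_1}\cdots s_{\tau_l}]\;O_{\tau_1}\cdots O_{\tau_l}.
\]
All coefficients are nonnegative, and every matrix product has norm at most $1$. So the norm of this matrix is at most the value of the series with every $O_\tau$ replaced by the number $1$. That value is $\cosh(\beta)^t\le e^{\beta^2t/2}$.

Consequently, the average of $M_cM_c^*$ over the signs in cell $c$ is at most $e^{\beta^2t/2}I$ in the semidefinite order. In $F=\tr(M_1\cdots M_{k^2}M_{k^2}^*\cdots M_1^*)$, we average over the signs of the last cell, then over those of the preceding cell, and so on. For every $w$ this gives
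\begin{equation}\label{eq:signs}
\EE_sF(sw)\le D\,e^{\beta^2L/2}.
\end{equation}

\emph{Step 3: terms of low degree.} For a set $S$ of positions define $F_S(w)=\EE_s[s^SF(sw)]$. Fourier inversion at the all-ones vector gives $F(w)=\sum_SF_S(w)$. Since $F\ge0$, the right side of~\eqref{eq:signs} bounds every $|F_S(w)|$. There are at most $(eL/t)^t=(ek^2)^t$ sets of size less than $t$. Thus
\begin{equation}\label{eq:low}
\sum_{|S|<t}\bigl|\EE_wF_S(w)\bigr|\le(ek^2)^t\,D\,e^{\beta^2L/2}.
\end{equation}

\emph{Step 4: terms of high degree.} The function $F$ is the trace of a product of $2k^2$ matrices. Writing this trace out in matrix entries expresses $F$ as a sum of $D^{2k^2}$ functions of the form $\prod_c\varphi_c(w_c)$. Each $\varphi_c$ is an entry of $M_c$ times an entry of $M_c^*$, so $|\varphi_c|\le e^{\beta t}$.

Let $S_c=\{\tau:(\tau,c)\in S\}$. Signs in different cells are independent. Hence $F_S$ is the sum of the same $D^{2k^2}$ products, with each $\varphi_c$ replaced by
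\[
\varphi_c'(w_c)=\EE_{s\in\{\pm1\}^t}\bigl[s^{S_c}\varphi_c(sw_c)\bigr].
\]
This function also has modulus at most $e^{\beta t}$, and it is odd in every coordinate of $S_c$. If $|S|\ge t$, then some cell has $|S_c|\ge t/k^2$. We apply Lemma~\ref{lem:classical} to the functions $e^{-\beta t}\varphi_c'$, use $k\delta<1$, and sum over at most $2^L$ sets $S$. This gives
\begin{equation}\label{eq:high}
\sum_{|S|\ge t}\bigl|\EE_wF_S(w)\bigr|\le2^L\,D^{2k^2}e^{\beta L}\,(k\delta)^{t/(2k^2)}.
\end{equation}

\emph{Step 5: conclusion.} The bounds~\eqref{eq:low} and~\eqref{eq:high} do not depend on $\theta$. By~\eqref{eq:gt}, their sum bounds $\EE_we^{\beta\lmax(H_A(w))}$. Recall that $D=\kappa^{rt}$, $L=k^2t$ and $\beta\le1$. Markov's inequality at the level $e^{\beta^2L}$ gives
\[
\Pr_w\bigl[\lmax(H_A(w))\ge\beta L\bigr]\le\Bigl(\kappa^r\cdot ek^2\cdot e^{-\beta^2k^2/2}\Bigr)^t+\Bigl((2e\kappa^{2r})^{k^2}(k\delta)^{1/(2k^2)}\Bigr)^t .
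\]
By~\eqref{eq:k} and~\eqref{eq:delta}, this is at most $2^{1-t}$.
\end{proof}

Lemma~\ref{lem:quantum} treats a readout that is fixed before the word is drawn. The next lemma allows the readout to depend on the whole list of words.

\begin{lemma}[Reduction $\mathcal A_2$, \emph{no}-instances]\label{lem:no}
Let $\Psi$ be a no-instance. With probability at least $3/4$, every readout $A$ of dimension at most $D$ satisfies
\begin{equation}\label{eq:uniform}
\frac1{XL}\sum_{x=1}^X\lmax\bigl(H_A(w^{(x)})\bigr)\le4\beta .
\end{equation}
\end{lemma}

\begin{proof}
Padding matrices with zeros does not decrease $\lmax$, so it suffices to treat dimension exactly $D$.

Fix a readout $A$. The numbers $\lmax(H_A(w^{(x)}))/L$ are independent and lie in $[-1,1]$. By Lemma~\ref{lem:quantum} and~\eqref{eq:t}, each has mean at most $\beta+2^{1-t}\le2\beta$. By Hoeffding's inequality, their average exceeds $3\beta$ with probability at most $e^{-\beta^2X/2}$.

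The observables on $\CC^D$ form the unit ball of a real normed space of dimension $D^2$. By the usual volume argument, this ball contains a $\beta$-net of at most $(3/\beta)^{D^2}$ points. Choosing each of the $Y$ defining observables from the net gives at most $(3/\beta)^{YD^2}$ readouts. By~\eqref{eq:t} and $X=dD^2$, we have $\beta^2X/2\ge2YD^2\ln(3/\beta)$. So the probability that one of these readouts has average above $3\beta$ is at most $(3/\beta)^{-YD^2}<1/4$.

For an arbitrary readout $A$ there is a readout $A'$ from the net with $\|A_q(\ell)-A_q'(\ell)\|\le\beta$ for all $q$ and $\ell$. Then $\|H_A(w)-H_{A'}(w)\|\le\beta L$ for all $w$, and the two averages differ by at most $\beta$.
\end{proof}

The choices in Definition~\ref{def:block} cannot always be sampled exactly with boundedly many fair coins. Truncated rejection sampling produces the whole list within total variation distance $1/4$ in polynomial time, and it can be made to output only words that could have been drawn. With this implementation Lemma~\ref{lem:yes} is unaffected, and the conclusion of Lemma~\ref{lem:no} holds with probability at least $1/2$.

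The reduction $\mathcal A_3$ outputs the graph $G$ on the vertex set $[X]$ in which $x$ and $x'$ are adjacent if $w^{(x)}_q=-w^{(x')}_q$ for some position $q$. No literal equals its own negation, so $G$ has no loops.

\begin{lemma}[Reduction $\mathcal A_3$]\label{lem:graph}
If $\val(\Psi)=1$, then $\chi(G)\le d$. If~\eqref{eq:uniform} holds for all readouts of dimension at most $D$, then $\xi(G)>D$.
\end{lemma}

\begin{proof}
In the first case, color $x$ by the pattern $\sigma(w^{(x)})$ from Lemma~\ref{lem:yes}. The patterns of adjacent vertices differ at the position of their conflict.

In the second case, suppose that $\psi_x\in\CC^D$ are unit vectors that are orthogonal along the edges of $G$. Let $\Pi_{q,\ell}$ be the orthogonal projector onto $\mathrm{span}\{\psi_x:w_q^{(x)}=\ell\}$. The ranges of $\Pi_{q,\ell}$ and $\Pi_{q,-\ell}$ are orthogonal. So $A_q(\ell)=\Pi_{q,\ell}-\Pi_{q,-\ell}$ is a readout, and $A_q(w_q^{(x)})\psi_x=\psi_x$ for all $q$ and $x$. Hence $H_A(w^{(x)})\psi_x=L\psi_x$, and the left side of~\eqref{eq:uniform} equals $1$. This contradicts $4\beta<1$.
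\end{proof}

By Theorem~\ref{thm:lc}, Lemmas~\ref{lem:no} and~\ref{lem:graph}, and~\eqref{eq:sizes}, the composition $\mathcal A_3\circ\mathcal A_2\circ\mathcal A_1$ has the two properties in Theorem~\ref{thm:rank}, with $n=X$.

Since $D/d>n^{1/2-\eps}$, an approximation of $\xi$ within $n^{1/2-\eps}$ would distinguish $\xi(G)\le d$ from $\xi(G)>D$. We could then accept every satisfiable formula and reject every unsatisfiable one with probability at least $1/2$. This means $\mathit{NP}\subseteq\mathit{coRP}$, which implies $\mathit{NP}=\mathit{ZPP}$. Theorem~\ref{thm:rank} is proved.

\section{Proof of Theorem~\ref{thm:noise}}\label{sec:proof2}

We keep $\mathcal A_1$ and $\mathcal A_2$. The reduction $\mathcal A_3'$ introduces one state for each word $w^{(x)}$ and one measurement for each of the $Y$ pairs $y=(q,\{\ell,-\ell\})$. The outcomes of this measurement are named $\ell$ and $-\ell$. The pair $(x,y)$ is observed if $w_q^{(x)}\in\{\ell,-\ell\}$, and the recorded outcome is then $w_q^{(x)}$. Every state thus occurs in exactly $L$ observed pairs.

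\begin{lemma}[Reduction $\mathcal A_3'$]\label{lem:table}
If $\val(\Psi)=1$, then the data have an exact classical model of dimension at most $d$. If~\eqref{eq:uniform} holds for all readouts of dimension at most $D$, then every quantum model of dimension at most $D$ has $\err\ge1/2-2\beta$.
\end{lemma}

\begin{proof}
In the first case, take one basis vector $|\alpha\rangle$ for each pattern $\alpha$ in Lemma~\ref{lem:yes}. For $y=(q,\{\ell,-\ell\})$ and $z\in\{\ell,-\ell\}$ put
\[
\rho_x=\ketbra{\sigma(w^{(x)})},\qquad E_{yz}=\sum_{\alpha:\ \alpha_q=\sigma(z)}\ketbra\alpha .
\]
The two operators of a measurement sum to $I$ because $\sigma(-\ell)=-\sigma(\ell)$. If $w_q^{(x)}=z$, then $\tr(\rho_xE_{yz})=1$. So the model is exact.

In the second case, take any model of dimension at most $D$ and define $A_q(\ell)=E_{y,\ell}-E_{y,-\ell}$, where $y=(q,\{\ell,-\ell\})$. This is a readout. If the pair $(x,y)$ is observed with recorded outcome $\ell$, then both of its terms in~\eqref{eq:err} equal
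\[
\tr(\rho_xE_{y,-\ell})=\tfrac12-\tfrac12\tr\bigl(\rho_xA_q(\ell)\bigr).
\]
We average over the $XL$ observed pairs and use $\tr(\rho H)\le\lmax(H)$. By~\eqref{eq:uniform},
\[
\err=\frac12-\frac1{2XL}\sum_x\tr\bigl(\rho_xH_A(w^{(x)})\bigr)\ge\frac12-2\beta .\qedhere
\]
\end{proof}

We have $2\beta<\eps$. By Lemmas~\ref{lem:no} and~\ref{lem:table} and by~\eqref{eq:sizes}, the composition $\mathcal A_3'\circ\mathcal A_2\circ\mathcal A_1$ has the properties in Theorem~\ref{thm:noise}. The statement about \emph{ZPP} follows as before, and Theorem~\ref{thm:noise} is proved.

\begin{corollary}\label{cor:comm}
Unless $\mathit{NP}=\mathit{ZPP}$, no polynomial-time algorithm, given the table of a partial Boolean function, approximates within a constant factor its one-way quantum communication complexity with error $1/3$ and without shared entanglement.
\end{corollary}

\begin{proof}
Take $\eps\le1/6$, and read the output of $\mathcal A_3'$ as a partial function of Alice's input $x$ and Bob's input $y$. A protocol that sends $m$ qubits is a model of dimension $2^m$ with $\err\le1/3<1/2-2\beta$. In the first case of Lemma~\ref{lem:table}, $\lceil\log_2d\rceil\le2\log_2d$ classical bits suffice. In the second case, more than $\log_2D=r\log_2d$ qubits are needed. The ratio exceeds $r/2$, which can be made arbitrarily large by decreasing $\eps$.
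\end{proof}

\section{Conclusions}\label{sec:conclusions}

For deterministic data, the hardness of learning quantum models extends far beyond the gap between dimensions $3$ and $4$. Unless $\mathit{NP}=\mathit{ZPP}$, an efficient learner cannot distinguish dimension $X^\eps$ from dimension $X^{1/2-\eps}$. This remains true when the small model is classical and exact, and the large model is only asked to beat a fair coin by $\eps$ on average.

The error threshold $1/2$ cannot be raised. We do not know whether the other parameters are optimal.
\begin{itemize}
\item Is orthogonal rank hard to approximate within $n^{1-\eps}$, as the chromatic number is? Our exponent $1/2$ comes only from Lemma~\ref{lem:no}, where an observable has $D^2$ real parameters. A diagonal observable has $D$.
\item Can the sampling in $\mathcal A_2$ be derandomized, so that $P\ne\mathit{NP}$ suffices?
\item Does a polynomial gap persist when the small model has constant dimension? Our \emph{yes}-instances are only guaranteed dimension $X^\eps$.
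\end{itemize}

\appendix
\section{Derivation of Theorem~\ref{thm:lc}}\label{app:lc}

The PCP theorem~\cite{as,almss} provides a constant $\eta>0$ and a polynomial-time map from 3SAT formulas to formulas with exactly three distinct variables in each clause. Satisfiable formulas remain satisfiable. In the image of an unsatisfiable formula, every assignment violates at least an $\eta$ fraction of the clauses.

Let $\Psi_0$ be the game that joins each clause to its three variables. A clause is labeled by one of its seven satisfying assignments, a variable by a truth value, and $\pi_e$ reads off the value of the variable. Then $\val(\Psi_0)=1$ in the first case and $\val(\Psi_0)\le1-\eta/3$ in the second.

In the second case, Raz's theorem~\cite{raz} gives $\val(\Psi_0^m)\le2^{-\zeta m}$ for all $m\ge1$, where $\zeta>0$ depends only on $\eta$ and on the sizes of the label sets. Choose a constant $m_0$ with $2^{-\zeta m_0}\le\delta$, and output $\Psi=\Psi_0^{m_0}$. This is again a game of the form in section~\ref{sec:problems}. It has polynomial size, and its label sets have sizes $7^{m_0}$ and $2^{m_0}$. Since $\Psi^m=\Psi_0^{m_0m}$, it is a \emph{yes}-instance in the first case and a \emph{no}-instance in the second.

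\end{document}
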